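# Wellposedness in the Calculus of Variations: a characterization for equicontinuous perturbations of the integrand

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bertirotti proved that a coercive, Tikhonov wellposed one-dimensional integral is wellposed under variationally convergent perturbations that are equi-Lipschitz and do not contain the derivative. We consider coercive vector-valued multiple integrals of $q$-growth, $1<q<\infty$, without convexity. The perturbations may depend on the gradient; they are assumed locally dominated and equicontinuous in the mean. We prove that such a family has Bertirotti's property for every unperturbed problem if and only if two conditions hold: its rank-one second differences are relatively compact in $L^1$, and the divergences of its first differences are relatively compact in a negative Sobolev space. For derivative-free perturbations in dimension one we also dispense with equicontinuity: the class defined by a mixed dyadic modulus has the property exactly when the modulus is summable.

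*Keywords:* calculus of variations, nonconvex integrals, wellposedness, variational convergence, null Lagrangians

*Mathematics Subject Classification:* 49K40, 49J45

## 1. Introduction

A minimum problem is wellposed when it has exactly one solution and the approximate solutions of nearby problems are close to it. The question of how minimizers of an integral react to a change of the integrand goes back to Ulam [20]. Bobylev [2] and Sychev [18] studied it for local minimizers, and Ioffe and Zaslavski [12] proved generic wellposedness. For a fixed nonconvex integrand, conditions for the strong convergence of minimizing sequences are given by Sychev [17] and Villa [21].

Our starting point is Theorem 4.1 of Bertirotti [1], on the integrals
$$\int_a^b f(t,u,\dot u)\,dt+\int_a^b p(t,u)\,dt,\qquad u\in W_0^{1,q}.$$
It states that Tikhonov wellposedness for $p=p_0$ implies wellposedness by perturbations in the sense of Zolezzi [23], where $p_n\to p_0$ means only that the integrals converge variationally for the weak topology. Thus a weak hypothesis gives strong convergence of all asymptotically minimizing sequences. Besides growth bounds, the theorem requires that $q\ge2$, that $f$ be convex in $\dot u$, and that the perturbations be equi-Lipschitz in $u$ and independent of $\dot u$.

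We ask which families of perturbations have this property. Theorem 4.1 below answers the question in every dimension, for $q>1$ and without convexity, among the families $P$ of integrands $p(x,u,\nabla u)$ that satisfy the growth, equicontinuity and domination assumptions (P1)–(P3) of Section 2. The property holds for all coercive unperturbed problems of standard growth if and only if $P$ satisfies two explicit compactness conditions, (A) and (B).

In dimension one these conditions say that the functions $p(\cdot,s,v)-p(\cdot,s,0)$ are relatively compact in $L^1$ for each $(s,v)$. In higher dimensions they also allow oscillating coefficients in front of the minors of $\nabla u$, under a differential constraint. When they fail, we construct a counterexample whose unperturbed problem is a $q$-Dirichlet integral with a linear term. The sufficiency part contains the theorem of [1].

The closest later results that we know concern the stability of $\Gamma$-limits. Jesenko and Schmidt [13] proved that, under standard growth, a perturbation with $\int\sup_{|\xi|\le R}|h_n(x,\xi)|\,dx\to0$ for every $R$ leaves $\Gamma$-limits unchanged. Braides, Dal Maso and Le Bris [3] gave a localized condition of the same kind, and Tölle [19] treats pointwise convergent convex integrands of nonstandard growth. These sufficient conditions require the perturbation to be small in absolute value. Corollary 4.6 gives a necessary and sufficient condition for weakly vanishing perturbations that satisfy (P1)–(P3).

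Equicontinuity cannot simply be omitted (Example 5.3); for other effects of oscillating potentials see [4]. In the one-dimensional derivative-free setting of [1], with $f$ locally integrably bounded, Theorem 4.7 replaces it by a sharp Dini condition. This covers, for instance, every uniformly bounded family of continuous potentials $p(u)$.

Several ingredients are known: the div-curl lemma for differential forms [14, 16], its combination with Lipschitz truncation [5], the decomposition lemma [10], and Stegall's variational principle [15]. The dyadic estimate in Section 4.2 is of the kind used in Young integration [22, 11].

Section 2 fixes the definitions and assumptions. Section 3 analyses conditions (A) and (B). Section 4 contains the wellposedness theorems, and Section 5 gives examples.

## 2. Definitions and preliminaries

Let $\Omega\subset\mathbf R^m$ be a bounded Lipschitz domain, with $m,N\ge1$ and $1<q<\infty$. Conjugate exponents are marked by a prime. We put
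$$X=W_0^{1,q}(\Omega,\mathbf R^N),\qquad \|u\|=\|\nabla u\|_q,\qquad X_R=\{u\in X:\ |(u,\nabla u)|\le R\ \text{a.e.}\}.$$
An *integrand* is a real Carathéodory function $g(x,z)$, where $z=(s,\xi)\in\mathbf R^N\times\mathbf R^{N\times m}$. We write $g[u]=\int_\Omega g(x,u,\nabla u)\,dx$ and consider the embedding
$$I(u,p)=f[u]+p[u],\qquad V(p)=\inf_X I(\cdot,p).$$
We also use the sawtooth function $\Lambda(t)=\operatorname{dist}(t,\mathbf Z)$.

**Definition 2.1** ([9, 23, 1]). A proper functional $J:X\to(-\infty,+\infty]$ is *Tikhonov wellposed* if it has a unique minimizer and all its minimizing sequences converge strongly to it. Functionals $J_n$ *converge variationally* to $J$ if

(V1) $u_n\rightharpoonup u$ implies $\liminf J_n(u_n)\ge J(u)$;

(V2) for each $u\in X$ there are $u_n\in X$ with $\limsup J_n(u_n)\le J(u)$.

We write $p_n\to p_0$ if $I(\cdot,p_n)$ converges variationally to $I(\cdot,p_0)$. A sequence $v_n$ is *asymptotically minimizing* if $I(v_n,p_n)-V(p_n)\to0$.

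The problem is *wellposed by perturbations* on a set of parameters containing $p_0$ if $V>-\infty$ on that set, $I(\cdot,p_0)$ has a unique minimizer $u_0$, and, whenever $p_n\to p_0$ in that set, every asymptotically minimizing sequence converges strongly to $u_0$.

Variational convergence passes to subsequences, and (V2) gives $\limsup\,\inf J_n\le\inf J$.

**Definition 2.2.** A *gauge* is a Carathéodory function $\mu(x,s)\ge0$ such that $\sup_{|s|\le R}\mu(\cdot,s)\in L^1$ for every $R$, and the functions $\mu(\cdot,u(\cdot))$ are equi-integrable when $u$ ranges over a bounded subset of $X$. An integrand $g$ has *standard growth* if, for some gauge $\mu$ and some constant $C_0$,
$$|g(x,s,\xi)|\le\mu(x,s)+C_0|\xi|^q.\tag{2.1}$$

For example, $a(x)+|s|^\gamma$ is a gauge if $0\le a\in L^1$ and $\gamma>0$ is below the Sobolev exponent. If $q>m$, the second requirement on $\mu$ follows from the first.

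Except in Section 4.2 and Examples 5.3 and 5.4, $P$ is a nonempty set of integrands with the following properties.

**(P1)** The bound (2.1) holds for all $p\in P$, with the same $\mu$ and $C_0$.

**(P2)** For every $R$, the quantity
$$\omega_R(\delta)=\sup_{p\in P}\int_\Omega\sup\{|p(x,z)-p(x,z')|:\ |z|,|z'|<R,\ |z-z'|<\delta\}\,dx$$
tends to $0$ as $\delta\to0$.

**(P3)** There is $r\in(1,\infty)$ such that, for each $(s,\xi)$, the functions $p(\cdot,s,\xi)-p(\cdot,s,0)$, $p\in P$, are dominated by one function in $L^r$.

We call $P$ *subcritical* if $C_0>0$ in (P1) can be taken arbitrarily small, with $\mu$ depending on $C_0$. We say that $f$ is *coercive with $P$* if there are $c_0>0$ and a gauge $\mu_1$, with $\mu_1[u]=o(\|u\|^q)$ as $\|u\|\to\infty$, such that
$$f(x,s,\xi)+p(x,s,\xi)\ge c_0|\xi|^q-\mu_1(x,s)\qquad\text{for all }p\in P.\tag{2.2}$$

We shall use four known results.

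**(T1)** A function on $\mathbf R^{N\times m}$ that is affine along all rank-one lines is a constant plus a linear combination of the minors of order at least one [6, Theorem 5.20].

**(T2)** Let $1<\rho<\infty$ and $u\in W_0^{1,\rho}(\Omega,\mathbf R^N)$. Let $U$ be the maximal function of $|u|+|\nabla u|$, extended by zero, so that $\|U\|_\rho\le C\|\nabla u\|_\rho$. For each $T>0$ there is $u^T\in X_{C_*T}$ with $u^T=u$ a.e. on $\{U\le T\}$, where $C_*\ge1$ depends only on $\Omega$ and $N$ [8]. In particular $|\nabla u^T|\le C_*\min(U,T)$.

**(T3)** Let $\Psi:X\to(-\infty,+\infty]$ be proper, norm lower semicontinuous and bounded below, with $\Psi(u)/\|u\|\to\infty$ as $\|u\|\to\infty$. Then $\Psi+\lambda$ attains its minimum for some $\lambda\in X^*$ of arbitrarily small norm. This is a form of Stegall's principle [15, Chapter 5].

**(T4)** On a separable metric space, every sequence of functionals has a $\Gamma$-convergent subsequence, and $\Gamma$-limits are lower semicontinuous [7, Chapters 6 and 8]. Below, $\Gamma$-limits are taken on $X$ with the $L^q$ metric.

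## 3. Compactness of the perturbations

For a rank-one matrix $\eta$ and for $1\le i\le N$, define
$$\Delta_\eta^2p(x,s,\xi)=p(x,s,\xi+\eta)-2p(x,s,\xi)+p(x,s,\xi-\eta),$$
$$A^ip(x,s,\xi)=\big(p(x,s,\xi+e_i\otimes e_j)-p(x,s,\xi)\big)_{j=1,\dots,m}\in\mathbf R^m.$$
The two conditions on $P$ are the following.

**(A)** For all $s,\xi$ and all rank-one $\eta$, the set $\{\Delta^2_\eta p(\cdot,s,\xi):p\in P\}$ is relatively compact in $L^1(\Omega)$.

**(B)** For all $s,\xi,i$, the set $\{\operatorname{div}_xA^ip(\cdot,s,\xi):p\in P\}$ is relatively compact in $W^{-1,r}(\Omega)=(W_0^{1,r'}(\Omega))^*$.

### 3.1. Weak limits

A *null sequence* is a sequence of integrands $h_n$ whose range satisfies (P1)–(P3), and such that $h_n(\cdot,z)\rightharpoonup0$ in $L^1$ for every $z$. We write $\omega_R$ for its modulus in (P2). By (P1) there are $a_R\in L^1$ with $|h_n(x,z)|\le a_R(x)$ for $|z|\le R$.

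**Lemma 3.1.** *Every sequence in $P$ has a subsequence $p_n$ such that $h_n=p_n-\bar p$ is a null sequence for some integrand $\bar p$. Every bound (2.1) that holds throughout $P$ holds for $\bar p$.*

*Proof.* By the Dunford–Pettis theorem and a diagonal argument, we may assume that $p_n(\cdot,z)\rightharpoonup\bar p(\cdot,z)$ in $L^1$ for all rational $z$.

The functional $(g_1,\dots,g_l)\mapsto\int\max_k|g_k|$ is weakly lower semicontinuous on $(L^1)^l$. By monotone convergence, $\bar p$ therefore satisfies the bounds $\omega_R(\delta)$ of (P2), with the supremum taken over rational points. Letting $\delta\downarrow0$, we see that for a.e. $x$ the function $\bar p(x,\cdot)$ is uniformly continuous on the rational points of every ball. So it extends to an integrand with the same bounds $\omega_R(\delta)$.

By (P2), weak convergence extends to every $z$. The bounds in (2.1) and (P3) pass to weak limits. $\square$

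**Lemma 3.2.** *Let $h_n$ be a null sequence. Then $\int_Eh_n(x,Z(x))\,dx\to0$ for every measurable $E\subset\Omega$ and every bounded measurable $Z$. Moreover, $h_n[u_n]\to0$ whenever $u_n$ converges strongly in $X$.*

*Proof.* The first assertion is clear for simple $Z$. It follows in general from (P2) by uniform approximation.

Let $u_n\to u$, and put $Z_n=(u_n,\nabla u_n)$ and $Z=(u,\nabla u)$. For $0<\delta<1$ let $E=\{|Z|<R\}$ and $E_n=E\cap\{|Z_n-Z|<\delta\}$. Then $|E\setminus E_n|\to0$, and
$$|h_n[u_n]|\le\int_{\Omega\setminus E_n}|h_n(x,Z_n)|\,dx+\omega_{R+1}(\delta)+\Big|\int_Eh_n(x,Z)\,dx\Big|+\int_{E\setminus E_n}a_R\,dx.$$
By (P1), the functions $h_n(\cdot,Z_n)$ are equi-integrable. Let $n\to\infty$, then $\delta\to0$, then $R\to\infty$. $\square$

**Lemma 3.3.** *Let $h_n$ be a null sequence and fix $s$. Suppose that $\Delta^2_\eta h_n(\cdot,s,\xi)\to0$ in $L^1$ for all $\xi$ and all rank-one $\eta$. Let $M_1,\dots,M_\tau$ be the minors of order at least one. Then there are*
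$$\ell_n(x,\xi)=\sum_kb_{n,k}(x)M_k(\xi),$$
*with coefficients dominated in $L^r$ and weakly convergent to $0$, such that*
$$\int_\Omega\sup_{|\xi|\le R}|h_n(x,s,\xi)-h_n(x,s,0)-\ell_n(x,\xi)|\,dx\to0\quad\text{for every }R.\tag{3.1}$$
*In particular, $A^ih_n(\cdot,s,\xi)-A^i\ell_n(\cdot,\xi)\to0$ in $L^r$.*

*Proof.* The minors are linearly independent. Hence there are matrices $\xi_l$ and numbers $c_{kl}$ such that
$$g=\sum_{k,l}c_{kl}\,g(\xi_l)M_k\quad\text{for every }g\text{ in their span}.\tag{3.2}$$
Put $g_n(x,\xi)=h_n(x,s,\xi)-h_n(x,s,0)$ and $b_{n,k}=\sum_lc_{kl}\,g_n(\cdot,\xi_l)$. By (P3), these coefficients have the stated properties.

Let $Y$ be the space of bounded sequences in $L^1$ modulo those that tend to zero in norm, normed by $\limsup\|\cdot\|_1$. Let $G(\xi)\in Y$ be the class of $(g_n(\cdot,\xi))_n$. The map $G$ is continuous by (P2), vanishes at $0$, and has zero second differences in rank-one directions.

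For $y^*\in Y^*$, the function $y^*\circ G$ is therefore affine on rank-one lines. By (T1) it satisfies (3.2). By the Hahn–Banach theorem, so does $G$. This means that $g_n(\cdot,\xi)-\ell_n(\cdot,\xi)\to0$ in $L^1$ for each $\xi$.

A finite net in the ball and (P2) now give (3.1). The last assertion follows by domination. $\square$

### 3.2. Negligible sequences

The next proposition shows that a one-sided inequality already forces uniform convergence.

**Proposition 3.4.** *For a null sequence $h_n$, the following are equivalent.*

1. *$\liminf h_n[u_n]\ge0$ for every $R$ and every sequence $u_n\in X_R$.*
2. *For all $s,\xi,i$ and all rank-one $\eta$, we have $\Delta^2_\eta h_n(\cdot,s,\xi)\to0$ in $L^1$ and $\operatorname{div}A^ih_n(\cdot,s,\xi)\to0$ in $W^{-1,r}$.*
3. *$\sup_{u\in X_R}|h_n[u]|\to0$ for every $R$.*

A null sequence with these properties will be called *negligible*.

*Proof.* Each property passes to subsequences, and (3) implies (1). Steps 1–3 prove that (1) implies (2). Steps 4 and 5 prove that (2) implies (3).

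(Step 1) We show that, for all $s$ and $\xi$,
$$\liminf_n\int_\Omega h_n(x,s,\xi+\nabla\varphi_n)\,dx\ge0\quad\text{if }\varphi_n\in X_R\text{ and }\|\varphi_n\|_\infty\to0.\tag{3.3}$$

Fix $0<\delta<1$. Choose a finite union $Q\subset\Omega$ of disjoint closed cubes with $|\Omega\setminus Q|<\delta$. If the cubes are small enough, there is $u\in C_c^\infty(\Omega,\mathbf R^N)$ with $\nabla u=\xi$ and $|u-s|<\delta/2$ on $Q$. Take a smooth $\zeta$ supported in $Q$, with $0\le\zeta\le1$ and $|\Omega\cap\{\zeta\ne1\}|<2\delta$. Put $u_n=u+\zeta\varphi_n$.

Outside $Q$ we have $u_n=u$, so the contribution of $\Omega\setminus Q$ to $h_n[u_n]$ tends to zero by Lemma 3.2. On $Q$, for large $n$,
$$|u_n-s|<\delta,\qquad |(u_n,\nabla u_n)|<R':=|s|+|\xi|+R+2.$$
Also $\nabla u_n=\xi+\nabla\varphi_n$ a.e. on $\{\zeta=1\}$. Hence
$$\limsup_n\Big|h_n[u_n]-\int_\Omega h_n(x,s,\xi+\nabla\varphi_n)\,dx\Big|\le\omega_{R'}(\delta)+2\int_{\{\zeta\ne1\}}a_{R'}\,dx.$$
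Since $R'$ does not depend on $\delta$, (1) gives (3.3).

(Step 2) Let $\eta=y\otimes\nu$ have rank one. Put $g_n=\Delta^2_\eta h_n(\cdot,s,\xi)$ and $E_n=\{g_n<0\}$. Choose $\zeta_n\in C_c^\infty(\Omega)$ with $0\le\zeta_n\le1$ and $|\{\zeta_n\ne\chi_{E_n}\}|<1/n$. Let
$$\varphi_n(x)=k^{-1}\zeta_n(x)\Lambda(k\,\nu\cdot x)\,y,$$
where $k=k_n$ will be chosen large. Almost everywhere on $\{\zeta_n=\chi_{E_n}\}$ we have $\nabla\zeta_n=0$, and so
$$h_n(x,s,\xi+\nabla\varphi_n)=h_n(x,s,\xi)-\tfrac12g_n^-+\tfrac12\chi_{E_n}\Lambda'(k\,\nu\cdot x)\big(h_n(x,s,\xi+\eta)-h_n(x,s,\xi-\eta)\big).$$

For fixed $n$, the integral of the last term tends to zero as $k\to\infty$. We can thus choose $k_n$ so that $\varphi_n\in X_{|\eta|+1}$, $\|\varphi_n\|_\infty\to0$, and
$$\int_\Omega h_n(x,s,\xi+\nabla\varphi_n)\,dx=-\frac12\int_\Omega g_n^-\,dx+o(1).$$
By (3.3), $\int g_n^-\to0$. Since also $\int g_n\to0$, we obtain $g_n\to0$ in $L^1$.

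(Step 3) Lemma 3.3 now applies, and (3.3) holds with $\ell_n$ in place of $h_n(\cdot,s,\cdot)$. Put $B_n=A^i\ell_n(\cdot,\xi)$. Minors are affine in each row, so for scalar $\psi$
$$\ell_n(x,\xi+e_i\otimes\nabla\psi)=\ell_n(x,\xi)+B_n\cdot\nabla\psi.$$

Let $\psi_n$ be equi-Lipschitz and zero on $\partial\Omega$. Every subsequence has a further one that converges uniformly to some $\psi$. Along it, (3.3) with $\varphi_n=\pm(\psi_n-\psi)e_i$ gives $\int B_n\cdot\nabla(\psi_n-\psi)\to0$. As $B_n\rightharpoonup0$, it follows that $\int B_n\cdot\nabla\psi_n\to0$.

Now let $\psi_n$ be merely bounded in $W_0^{1,r'}$. For fixed $T$, the preceding argument applies to the truncations $\psi_n^T$ of (T2). Furthermore,
$$\Big|\int_\Omega B_n\cdot\nabla(\psi_n-\psi_n^T)\,dx\Big|\le C\|B_n\|_{L^r(\{\psi_n\ne\psi_n^T\})},\qquad|\{\psi_n\ne\psi_n^T\}|\le CT^{-r'}.$$
By domination, this error tends to zero as $T\to\infty$, uniformly in $n$. Hence $\operatorname{div}B_n\to0$ in $W^{-1,r}$, and Lemma 3.3 gives (2).

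(Step 4) Assume (2). Fix $s$ and let $\ell_n$ be given by Lemma 3.3. We show that
$$\int_\Omega\zeta\,\ell_n(x,\nabla u_n)\,dx\to0\qquad\text{for }\zeta\in C_c^\infty(\Omega),\ u_n\in X_R.\tag{3.4}$$

Write $\ell_n=\sum_K\ell_{n,K}$, where $\ell_{n,K}$ collects the minors formed with the rows in $K$. Fix $K=\{i_1<\dots<i_k\}$ and put $i=i_1$. Let $\pi_L\xi$ be the matrix $\xi$ with its rows outside $L$ replaced by zero. By inclusion and exclusion,
$$A^i\ell_{n,K}(x,\xi)=\sum_{L\subset K\setminus\{i\}}(-1)^{k-1-|L|}A^i\ell_n(x,\pi_L\xi).$$
Thus $\operatorname{div}A^i\ell_{n,K}(\cdot,\xi)\to0$ in $W^{-1,r}$ for every $\xi$.

Regard the rows $\xi^j$ as covectors. Then
$$\ell_{n,K}(x,\xi)\,dx=\xi^{i_1}\wedge\dots\wedge\xi^{i_k}\wedge\beta_n(x),$$
where the $(m-k)$-forms $\beta_n$ tend weakly to $0$ in $L^r$. Take coordinate covectors for the rows $i_2,\dots,i_k$. The convergence of the divergences becomes
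$$\int_\Omega d\psi_n\wedge dx^S\wedge\beta_n\to0\quad\text{if }|S|=k-1\text{ and }\psi_n\text{ is bounded in }W_0^{1,r'}.\tag{3.5}$$

We finish as in the div-curl lemma [16]. Extend $u_n$ by zero. The forms $\alpha_n=du_n^{i_1}\wedge\dots\wedge du_n^{i_k}$ are closed on $\mathbf R^m$, uniformly bounded, and supported in $\overline\Omega$. Hence $\alpha_n=d\gamma_n$ with $\gamma_n$ bounded in $W^{1,r'}(\Omega)$. Indeed, for $k=1$ take $\gamma_n=u_n^i$. For $k\ge2$ take the codifferential of the Newtonian potential of $\alpha_n$, and use the Calderón–Zygmund estimate. Now
$$\int_\Omega\zeta\,\alpha_n\wedge\beta_n=\int_\Omega d(\zeta\gamma_n)\wedge\beta_n-\int_\Omega d\zeta\wedge\gamma_n\wedge\beta_n.$$
The first term tends to zero by (3.5). The second does so because $\gamma_n$ is relatively compact in $L^{r'}$. Summing over $K$ gives (3.4).

(Step 5) Let $u_n\in X_R$. To prove that $h_n[u_n]\to0$, we may assume that $u_n\to u$ uniformly.

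Given $\delta>0$, choose finitely many $\zeta_k\in C_c^\infty(\Omega)$ with disjoint supports and $0\le\zeta_k\le1$, such that $E=\Omega\cap\{\sum\zeta_k\ne1\}$ has measure less than $\delta$. Take the supports so small that $|u-s_k|<\delta/2$ on $\operatorname{supp}\zeta_k$ for some $s_k$ with $|s_k|\le R$. For large $n$,
$$\Big|h_n[u_n]-\sum_k\int_\Omega\zeta_k\,h_n(x,s_k,\nabla u_n)\,dx\Big|\le\omega_{2R+1}(\delta)+\int_Ea_R\,dx.$$
Each term of the sum tends to zero, by (3.1), (3.4) and the weak convergence of $h_n(\cdot,s_k,0)$. Letting $\delta\to0$ proves (3). $\square$

**Corollary 3.5.** *The following are equivalent.*

- *$P$ satisfies (A) and (B).*
- *Every null sequence $p_n-\bar p$ given by Lemma 3.1 is negligible.*
- *For each $R$, the functionals $p[\cdot]$, $p\in P$, are relatively compact for uniform convergence on $X_R$.*

*If $m=1$, these conditions hold exactly when $\{p(\cdot,s,v)-p(\cdot,s,0):p\in P\}$ is relatively compact in $L^1$ for all $s,v$.*

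*Proof.* Each compactness statement concerns the image of $P$ under a linear map into a Banach space. The images of $h_n=p_n-\bar p$ tend to zero weakly or, in the case of the functionals, pointwise on $X_R$. By Lemma 3.1, relative compactness is therefore equivalent to the norm convergence of these images to zero for all such sequences. Proposition 3.4 gives the equivalences.

Let $m=1$. The stated condition implies (A) and (B), by (P3). Conversely, for a negligible sequence Lemma 3.3 gives $\ell_n=b_n(x)\cdot v$, with $b_n'\to0$ in $W^{-1,r}$ and $\int b_n\to0$. Hence $b_n\to0$ in $L^r$, and (3.1) concludes the proof. $\square$

## 4. Wellposedness by perturbations

**Theorem 4.1.** *Let $P$ satisfy (P1)–(P3). The following are equivalent.*

*(i) For all integrands $f,p_0$ of standard growth such that $f$ is coercive with $P$ and $I(\cdot,p_0)$ is Tikhonov wellposed, the problem is wellposed by perturbations on $P\cup\{p_0\}$.*

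*(ii) $P$ satisfies (A) and (B).*

*If $P$ is subcritical and satisfies (ii), then (i) holds without the standard growth assumption on $f$. If (ii) fails, then (i) fails for a pair $f,p_0$ with*
$$f+p_0=\kappa|\xi|^q+b_0(x)\cdot\xi+\text{const.},\qquad\kappa>0,\quad b_0\in L^{q'}.$$

The proof uses two auxiliary results. The first is the decomposition lemma of [10], with one additional property.

**Lemma 4.2.** *Let $h_n$ be negligible and let $v_n$ be bounded in $X$. Along a subsequence there are $w_n\in X$ such that $|\nabla w_n|^q$ is equi-integrable, $h_n[w_n]\to0$, and the measure of $E_n=\{v_n\ne w_n\}$ tends to zero.*

*Proof.* Let $U_n$ be the maximal functions in (T2), with $\rho=q$. Along a subsequence, the limits $\alpha_k=\lim_n\int\min(U_n,k)^q$ exist for all positive integers $k$. They increase to some $\alpha<\infty$. Choose integers $T_n\to\infty$ so slowly that
$$\int_\Omega\min(U_n,T_n)^q\,dx\to\alpha,\qquad\sup_{u\in X_{C_*T_n}}|h_n[u]|\to0.$$
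For fixed $k$, the $L^1$ distance between $\min(U_n,T_n)^q$ and $\min(U_n,k)^q$ tends to $\alpha-\alpha_k$. So $\min(U_n,T_n)^q$ is equi-integrable. Take $w_n=v_n^{T_n}$. $\square$

**Proposition 4.3.** *Let $P$ satisfy (P1)–(P3), (A) and (B), and let $f$ be coercive with $P$. Assume that $f$ has standard growth or that $P$ is subcritical. Let $p_n\in P$, and suppose that $I(\cdot,p_n)$ converges variationally to a proper functional $J$. Then every asymptotically minimizing sequence $v_n$ satisfies $J(v_n)\to\inf J$.*

*Proof.* By (V2), $\limsup I(v_n,p_n)\le\inf J<\infty$. So $v_n$ is bounded, by (2.2). It suffices to find, in each subsequence, a further one with $\limsup J(v_n)\le\inf J$. By Lemma 3.1 and Corollary 3.5, we may assume that $h_n=p_n-\bar p$ is negligible.

Take $w_n$ and $E_n$ from Lemma 4.2. Equi-integrability gives
$$|h_n[v_n]|\le|h_n[v_n]-h_n[w_n]|+o(1)\le2C_0\int_{E_n}|\nabla v_n|^q\,dx+o(1).\tag{4.1}$$
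If $P$ is subcritical, $C_0$ is arbitrarily small, and so $h_n[v_n]\to0$.

If $f$ has standard growth, the integral of $(f+p_n)(x,w_n,\nabla w_n)$ over $E_n$ tends to zero. By (2.2),
$$I(v_n,p_n)-V(p_n)\ge I(v_n,p_n)-I(w_n,p_n)\ge c_0\int_{E_n}|\nabla v_n|^q\,dx-o(1).$$
The left side tends to zero, so (4.1) again gives $h_n[v_n]\to0$.

Condition (V1) for constant sequences, together with Lemma 3.2, shows that $J\le I(\cdot,\bar p)$ on $X$. Therefore
$$J(v_n)\le I(v_n,\bar p)=I(v_n,p_n)-h_n[v_n]\le\inf J+o(1).\qquad\square$$

*Proof of Theorem 4.1.* (Step 1) Assume (ii). By (2.2), $V>-\infty$ on $P$. Let $p_n\to p_0$, and let $v_n$ be asymptotically minimizing. Apply Proposition 4.3, with $J=I(\cdot,p_0)$, to the indices with $p_n\ne p_0$. For the other indices no argument is needed. We find that $v_n$ is a minimizing sequence for $I(\cdot,p_0)$, so it converges strongly to the minimizer. This proves (i) and the assertion on subcritical $P$.

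(Step 2) Suppose that (ii) fails. By Corollary 3.5 and Proposition 3.4, there are $p_n\in P$, a null sequence $h_n=p_n-\bar p$, numbers $R,\epsilon>0$, and $y_n\in X_R$ such that
$$h_n[y_n]\le-3\epsilon\quad\text{for all }n.$$
Define
$$\phi(x,s,\xi)=2^q(2C_0+2)(|\xi|-R)_+^q+2\min\{1,(|s|-R)_+\}\,\mu(x,s).\tag{4.2}$$
Then $\phi\ge0$, and $\phi$ vanishes where $|(s,\xi)|\le R$. Since $|p-\bar p|\le2\mu+2C_0|\xi|^q$, there is a nonnegative $a\in L^1$ with
$$\phi+p-\bar p\ge2|\xi|^q-a(x)\qquad\text{for all }p\in P.\tag{4.3}$$

Put $\Phi_n=\phi[\cdot]+h_n[\cdot]$. By (T4), we may assume that $\Phi_n$ $\Gamma$-converges to some $\Psi$. By (4.3), sequences of bounded energy are bounded in $X$, and for such sequences $L^q$ convergence is the same as weak convergence. Hence (V1) holds for $\Phi_n$ and $\Psi$, and recovery sequences converge weakly. Moreover,
$$\Psi(u)\ge2\|u\|^q-\|a\|_1,\qquad\Psi(0)\le0.$$

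(Step 3) Let $0<\kappa\le1$. By (T3), there is $\lambda\in X^*$ with $\|\lambda\|\le\kappa$ such that $\Psi-\kappa\|\cdot\|^q+\lambda$ attains its minimum $c\le0$ at some $u_0$. Then $\|u_0\|^q-\|u_0\|\le\|a\|_1$. So there is $\rho$, independent of $\kappa$, with $\|u_0\|\le\rho$ and $\|y_n\|\le\rho$ for all $n$. Put
$$\lambda_0(u)=\kappa q\int_\Omega|\nabla u_0|^{q-2}\nabla u_0\cdot\nabla u\,dx,\qquad\sigma=\lambda-\lambda_0,$$
$$J(u)=\kappa\|u\|^q-\lambda_0(u)+c.$$
We have $\|\sigma\|\le\kappa(1+q\rho^{q-1})$. Fix $\kappa$ so small that $\rho\|\sigma\|\le\epsilon$. By the choice of $u_0$,
$$\Psi+\sigma\ge J\ \text{ on }X,\qquad\Psi(u_0)+\sigma(u_0)=J(u_0).\tag{4.4}$$

The functional $J$ is coercive and strictly convex, and $u_0$ is its critical point. Its minimizing sequences converge weakly to $u_0$, and their norms converge to $\|u_0\|$. By uniform convexity, $J$ is Tikhonov wellposed.

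(Step 4) Write $\sigma(u)=\int b\cdot\nabla u$ with $b\in L^{q'}$. Define
$$f=\phi-\bar p+b\cdot\xi,\qquad p_0=\kappa|\xi|^q-\kappa q|\nabla u_0|^{q-2}\nabla u_0\cdot\xi+\frac c{|\Omega|}-f.$$
Both integrands have standard growth. By (4.3), $f+p\ge|\xi|^q-a-|b|^{q'}$ for $p\in P$, so $f$ is coercive with $P$. Moreover, $I(\cdot,p_0)=J$ and $I(\cdot,p_n)=\Phi_n+\sigma$.

By (4.4), condition (V1) holds with limit $J$. A recovery sequence for $\Psi$ at $u_0$ gives (V2) for every $u$, because $u_0$ minimizes $J$. Thus $p_n\to p_0$.

On the one hand,
$$V(p_n)\le h_n[y_n]+\sigma(y_n)\le-2\epsilon.$$
On the other hand, if $v_n\to u_0$ strongly along a subsequence, then $\phi\ge0$ and Lemma 3.2 give
$$\liminf I(v_n,p_n)\ge\sigma(u_0)\ge-\epsilon$$
along that subsequence. So no asymptotically minimizing sequence has a subsequence converging strongly to $u_0$, and (i) fails. $\square$

**Remark 4.4.** Theorem 4.1 contains [1, Theorem 4.1]. The growth bounds (4.4), (4.5) and (4.7) of [1] make $P$ subcritical and $f$ coercive with $P$. The Lipschitz bounds (4.2) and (4.3) of [1] give $\omega_R(\delta)\le C_R\,\delta$. Conditions (P3), (A) and (B) hold because all differences in $\xi$ vanish. Neither convexity nor $q\ge2$ is needed. Proposition 4.3 also transfers wellposedness in the extended sense of [1], where minimizers need not be unique.

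**Remark 4.5.** The necessity in Theorem 4.1 refers to all $f$, convex or not. We do not claim it for one prescribed $f$.

The parameter $p_0$ must be allowed to lie outside $P$, since $P$ may contain no nontrivial convergent sequence. The set $P\cup\{p_0\}$ constructed in Step 4 still satisfies (P1)–(P3), with exponent $\min(r,q')$.

### 4.1. Stability of $\Gamma$-limits

The same conditions identify the null sequences that leave all $\Gamma$-limits unchanged.

**Corollary 4.6.** *A null sequence $h_n$ is negligible if and only if it has the following property. Let $f_n$ be integrands such that both $f_n$ and $f_n+h_n$ lie between $c_0|\xi|^q-a(x)$ and $\mu_1(x,s)+C|\xi|^q$, for fixed $c_0>0$, $C$, $a\in L^1$ and a fixed gauge $\mu_1$. If $f_n[\cdot]$ $\Gamma$-converges, then $(f_n+h_n)[\cdot]$ $\Gamma$-converges to the same limit.*

*Proof.* Let $h_n$ be negligible, and let $\Psi$ be the limit of $f_n[\cdot]$. By (T4), it suffices to show that every subsequential $\Gamma$-limit $\Psi'$ of $(f_n+h_n)[\cdot]$ equals $\Psi$.

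Apply Lemma 4.2 to a recovery sequence $v_n$ for $\Psi$ at $v$. Then $w_n\to v$ in $L^q$, and
$$(f_n+h_n)[w_n]=f_n[w_n]+o(1)\le f_n[v_n]+o(1).$$
So $\Psi'\le\Psi$. The reverse inequality follows by symmetry.

If $h_n$ is not negligible, then $h_n[y_n]\le-3\epsilon$ along a subsequence, for some $\epsilon>0$ and some uniformly convergent $y_n\in X_R$. Take $f_n=\phi$ from (4.2), with $\mu$ and $C_0$ the growth data of $h_n$. The $\Gamma$-limit of this constant sequence is nonnegative, whereas $(\phi+h_n)[y_n]\le-3\epsilon$. $\square$

### 4.2. Potentials without equicontinuity

Let $\Omega=(0,1)$. A *potential* is a Carathéodory function $p(t,s)$ with $\sup_{|s|\le R}|p(\cdot,s)|\in L^1$ for every $R$. For a dyadic interval $D$ with left and right halves $D^-$ and $D^+$, put
$$p_D(s)=\frac1{|D|}\int_Dp(t,s)\,dt,\qquad\Delta_Dp=p_{D^+}-p_{D^-}.$$
Fix $H>0$ and a sequence $\varepsilon_j\ge0$, $j\ge0$. Let $P_\varepsilon$ be the set of potentials with $|p_{(0,1)}|\le H$ and
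$$|\Delta_Dp(s)-\Delta_Dp(s')|\le\varepsilon_j\quad\text{whenever }|D|=2^{-j},\ |s-s'|\le2^{-j}.\tag{4.5}$$
This class is not equicontinuous in $s$, and in general it is not bounded in $L^1$.

**Theorem 4.7.** *The following are equivalent.*

*(i) $\sum_j\varepsilon_j<\infty$.*

*(ii) Let $f$ be any integrand that is coercive with $\{0\}$ and satisfies $\sup_{|z|\le R}|f(\cdot,z)|\in L^1$ for every $R$. If $p_0\in P_\varepsilon$ and $I(\cdot,p_0)$ is Tikhonov wellposed, then the problem is wellposed by perturbations on $P_\varepsilon$.*

*Proof.* (Step 1) Assume (i), and put $\tau_j=\sum_{k\ge j}\varepsilon_k$. For $p\in P_\varepsilon$, define $p^j(t,s)=p_D(s)$ when $t\in D$ and $|D|=2^{-j}$. Subdividing a segment, we obtain from (4.5)
$$|\Delta_Dp(s)-\Delta_Dp(s')|\le\varepsilon_j(1+2^j|s-s'|)\quad\text{for all }s,s'.$$
On $D^\pm$ we have $p^{j+1}-p^j=\pm\frac12\Delta_Dp$, which has zero mean on $D$ for fixed $s$. Comparing $u(t)$ with the value of $u$ at one point of $D$ gives
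$$\Big|\int_D(p^{j+1}-p^j)(t,u(t))\,dt\Big|\le\varepsilon_j\Big(|D|+\int_D|\dot u|\,dt\Big).$$
For every closed ball $B\subset\mathbf R^N$, we have $p^j\to p$ in $L^1(0,1;C(B))$. Summation therefore gives
$$|p[u]-p^j[u]|\le\tau_j(1+\|\dot u\|_1).\tag{4.6}$$
Summing the differences over the levels below $j$ also gives, with $K=2H+\tau_0$,
$$|p_D(s)-p_D(s')|\le K(1+2^j|s-s'|)\qquad\text{for }|D|=2^{-j}.\tag{4.7}$$
By (4.6) with $j=0$, the functionals $I(\cdot,p)$, $p\in P_\varepsilon$, are equicoercive and bounded below.

(Step 2) Let $p_n\to p_0$, and let $v_n$ be asymptotically minimizing. Then $v_n$ is bounded in $X$. Passing to a subsequence of an arbitrary subsequence, we may assume that $v_n\to v$ uniformly and that $p_n[v_n]\to l\in\mathbf R$. We claim that
$$p_0[v]\le l.\tag{4.8}$$

Fix $j$, and put $\theta=2^{-j-2}$ and $L=\sup_n(1+\|\dot v_n\|_1)$. For $|D|=2^{-j}$, let $s_{n,D}$ minimize $(p_n)_D$ on the compact set $v_n(\overline D)$. Define $w_n\in X$ on each such $D$ as follows. It agrees with $v_n$ at the endpoints of $D$. It equals $s_{n,D}$ on the concentric interval of length $(1-2\theta)|D|$. It is affine on the two remaining pieces. Then
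$$\|\dot w_n\|_1\le\|\dot v_n\|_1,\qquad\|w_n-v_n\|_\infty\le2^{-j/q'}\|v_n\|.$$
On $D$ we have $|w_n-s_{n,D}|\le\int_D|\dot v_n|$. So (4.7) and the choice of $s_{n,D}$ give $p_n^j[w_n]\le p_n^j[v_n]+2\theta KL$. By (4.6),
$$p_n[w_n]\le p_n[v_n]+2(\tau_j+\theta K)L.$$

The $w_n$ are bounded in a finite-dimensional space of piecewise affine functions. Along a subsequence, they converge in $W^{1,\infty}$ to some $w^{(j)}$, and $f[w_n]\to f[w^{(j)}]\in\mathbf R$. We may thus cancel this term in (V1), and we obtain
$$p_0[w^{(j)}]\le l+2(\tau_j+\theta K)L.$$
As $j\to\infty$, $w^{(j)}\to v$ uniformly, and (4.8) follows.

Consequently,
$$\limsup I(v_n,p_0)=\limsup\big(I(v_n,p_n)+p_0[v_n]-p_n[v_n]\big)\le V(p_0).$$
Tikhonov wellposedness now gives (ii).

(Step 3) Suppose that $\sum\varepsilon_j=\infty$, and put $\gamma=\min(1,H)$. For each $n\ge1$, choose numbers $c_{n,j}\in[0,\varepsilon_j]$ with sum $\gamma$, which vanish for $j<n$ and for all large $j$. Define
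$$\Theta_n(t)=\tfrac12(-1)^{\lfloor2^nt\rfloor}\sum_jc_{n,j}\Lambda(2^jt),\qquad p_n(t,s)=\dot\Theta_n(t)\,s_1.$$
The function $\Theta_n$ is Lipschitz, and $\dot\Theta_n$ is a finite sum of Haar functions. For $|D|=2^{-j}$ we have $\Delta_Dp_n(s)=\pm c_{n,j}2^js_1$. Also $(p_n)_{(0,1)}=0$. Hence $p_n\in P_\varepsilon$. Moreover,
$$|\Theta_n|\le\gamma/4,\qquad\|\Theta_n\|_1=\gamma/8,\qquad\Theta_n(t+2^{-n})=-\Theta_n(t).$$
So $z_n(t)=e_1\int_0^t\Theta_n$ belongs to $X$ and tends to $0$ weakly, but not strongly. Along a subsequence, $\frac12\|\Theta_n\|_2^2\to c\le H$.

Take $p_0=-c\in P_\varepsilon$ and $f(\xi)=\frac12|\xi|^2+(|\xi|-1)_+^q$. For each $\delta>0$ we have $|\xi|^q\le\delta+C_\delta f(\xi)$. Thus $I(\cdot,p_0)$ is Tikhonov wellposed, with minimizer $0$. Integration by parts gives
$$I(u,p_n)=\tfrac12\|\dot u-\dot z_n\|_2^2+\int_0^1(|\dot u|-1)_+^q\,dt-\tfrac12\|\Theta_n\|_2^2.$$
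Weak lower semicontinuity gives (V1), and the minimizers $z_n$ give (V2). So $p_n\to p_0$, and (ii) fails. $\square$

## 5. Examples

**Example 5.1.** Let $m=1$. Let $g$ be continuous, with $|g(s,v)|\le C(1+|s|^q+|v|^q)$, and let $\mathcal A$ be a nonempty bounded subset of $L^\infty$. The family
$$P=\{a(t)g(s,v):a\in\mathcal A\}$$
satisfies (P1)–(P3). By Corollary 3.5, it has property (i) of Theorem 4.1 exactly when $g$ is independent of $v$ or $\mathcal A$ is relatively compact in $L^1$.

In [1, Example 5.3], wellposedness fails for certain perturbations $a_n(t)v^2$. Those coefficients are bounded and converge in $L^1$, so the only missing hypothesis there is the uniform coercivity (2.2).

**Example 5.2.** Let $m=N=3$ and $q\ge2$, and let $g$ be bounded and continuous on $\mathbf R^3$. Consider all integrands
$$p(x,s,\xi)=a(x_3)\,g(s)\,(\xi_{11}\xi_{22}-\xi_{12}\xi_{21}),\qquad a\text{ measurable},\ |a|\le1.$$
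Their rank-one second differences vanish. The fields $A^ip$ depend on $x$ only through $x_3$ and have zero third component, so they are divergence free. Theorem 4.1 therefore applies, although the coefficient of the gradient term oscillates freely.

Conditions (A) and (B) are independent. The family $\sin(nx_1)\,\xi_{11}$ satisfies (A) but not (B). The family $\sin(nx_2)\,\xi_{11}^2$ satisfies (B) but not (A).

**Example 5.3.** Assumption (P2) cannot be dropped from Theorem 4.1, even for bounded perturbations that do not contain the derivative. Let $\Omega=(0,1)$, $N=1$, $q=2$ and $f=\xi^2$. Put
$$z_n(t)=\Lambda(nt)/n,\qquad p_n(t,s)=\min\{1,n^2|s-z_n(t)|\},\qquad p_0=1.$$
For $u\in X$, let $y=u-z_n$ and $\Pi(y)=\int_0^y(1-n^2|\tau|)_+\,d\tau$. From $\dot u^2\ge1+2\dot z_n\dot y$ we get
$$\dot u^2+p_n(t,u)\ge1+p_n(t,u)\,\dot u^2+2\dot z_n\frac d{dt}\Pi(y).$$
We have $|\Pi|\le1/(2n^2)$, and $\dot z_n=\pm1$ is constant on each of $2n$ intervals. Hence
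$$I(u,p_n)\ge1+\int_0^1p_n(t,u)\,\dot u^2\,dt-\frac4n.$$

Let $u_n\rightharpoonup u$ and $\delta>0$. For large $n$, $p_n(t,u_n)=1$ on $\{|u|>\delta\}$. Since $\dot u=0$ a.e. on $\{u=0\}$, (V1) follows by letting $\delta\to0$. Also $I(z_n,p_n)=1$, which gives (V2).

Thus $p_n\to p_0$, the limit problem is Tikhonov wellposed with minimizer $0$, and $z_n$ is asymptotically minimizing. But $\|z_n\|=1$ for every $n$.

**Example 5.4.** Theorem 4.7 gives wellposedness, for every $f$ as in its statement, on each of the following families.

- All continuous $p(s)$ with $|p|\le H$. Here $\varepsilon_j=0$. This family includes $\sin(ns_1)$ when $H\ge1$.
- All potentials with $|p|\le H$ and $|p(t,s)-p(t',s)|\le|t-t'|^\alpha$, where $\alpha>0$. Here $\varepsilon_j=2^{1-j\alpha}$, and no uniform continuity in $s$ is required.
- All $p=\partial_tG$ with $G$ smooth, $|G(1,s)-G(0,s)|\le H$, and
$$|G(t,s)-G(t',s)-G(t,s')+G(t',s')|\le|t-t'|^\alpha|s-s'|^\beta,$$
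where $0<\alpha,\beta\le1$ and $\alpha+\beta>1$. Here $\varepsilon_j=4\cdot2^{-j(\alpha+\beta-1)}$.

## References

[1] S. Bertirotti: Wellposedness in the calculus of variations, J. Convex Anal. 7 (2000) 299–318.

[2] N. A. Bobylev: On a problem of Ulam, Nonlinear Anal. 24 (1995) 309–322.

[3] A. Braides, G. Dal Maso, C. Le Bris: A closure theorem for Γ-convergence and H-convergence with applications to non-periodic homogenization, Ann. Inst. H. Poincaré C 43 (2026) 239–271.

[4] A. Braides, G. Dal Maso, C. Le Bris: A variational approach to the stability in the homogenization of some Hamilton–Jacobi equations, arXiv:2411.07756.

[5] S. Conti, G. Dolzmann, S. Müller: The div-curl lemma for sequences whose divergence and curl are compact in $W^{-1,1}$, C. R. Math. Acad. Sci. Paris 349 (2011) 175–178.

[6] B. Dacorogna: Direct Methods in the Calculus of Variations, 2nd ed., Springer, New York, 2008.

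[7] G. Dal Maso: An Introduction to Γ-convergence, Birkhäuser, Boston, 1993.

[8] L. Diening, J. Málek, M. Steinhauer: On Lipschitz truncations of Sobolev functions (with variable exponent) and their selected applications, ESAIM Control Optim. Calc. Var. 14 (2008) 211–232.

[9] A. L. Dontchev, T. Zolezzi: Well-posed Optimization Problems, Lecture Notes in Math. 1543, Springer, Berlin, 1993.

[10] I. Fonseca, S. Müller, P. Pedregal: Analysis of concentration and oscillation effects generated by gradients, SIAM J. Math. Anal. 29 (1998) 736–756.

[11] Y. Hu, K. Lê: Nonlinear Young integrals and differential systems in Hölder media, Trans. Amer. Math. Soc. 369 (2017) 1935–2002.

[12] A. D. Ioffe, A. J. Zaslavski: Variational principles and well-posedness in optimization and calculus of variations, SIAM J. Control Optim. 38 (2000) 566–581.

[13] M. Jesenko, B. Schmidt: Closure and commutability results for Γ-limits and the geometric linearization and homogenization of multiwell energy functionals, SIAM J. Math. Anal. 46 (2014) 2525–2553.

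[14] F. Murat: Compacité par compensation, Ann. Scuola Norm. Sup. Pisa Cl. Sci. (4) 5 (1978) 489–507.

[15] R. R. Phelps: Convex Functions, Monotone Operators and Differentiability, 2nd ed., Lecture Notes in Math. 1364, Springer, Berlin, 1993.

[16] J. W. Robbin, R. C. Rogers, B. Temple: On weak continuity and the Hodge decomposition, Trans. Amer. Math. Soc. 303 (1987) 609–618.

[17] M. A. Sychev: Necessary and sufficient conditions in semicontinuity and convergence theorems with a functional, Sb. Math. 186 (1995) 847–878.

[18] M. A. Sychev: About continuous dependence on the integrand of solutions to simplest variational problems, Siberian Math. J. 36 (1995) 379–388.

[19] J. M. Tölle: Variational convergence of parabolic problems with linear and $(p,q)$-growth, arXiv:2612.35266.

[20] S. M. Ulam: A Collection of Mathematical Problems, Interscience, New York, 1960.

[21] S. Villa: Well-posedness of nonconvex integral functionals, SIAM J. Control Optim. 43 (2005) 1298–1312.

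[22] L. C. Young: An inequality of the Hölder type, connected with Stieltjes integration, Acta Math. 67 (1936) 251–282.

[23] T. Zolezzi: Well-posedness criteria in optimization with application to the calculus of variations, Nonlinear Anal. 25 (1995) 437–453.
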